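# RIGIDITY OF ERROR BOUNDS FOR THE DUAL GAP FUNCTIONS OF TILTED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a continuous mapping on a compact convex set $C\subseteq\mathbb R^n$, and tilt its variational inequality problem by replacing $F$ with $F-q$. Suppose that, for every $q$, the dual problem is solvable and the dual gap function dominates each multiple of the squared distance to the solution set, sufficiently near that set. We prove that $\langle F(x)-F(y),x-y\rangle=0$ on $C$. If $C$ is semialgebraic, then it is a polytope, the problem is a matrix game, and all the error bounds are linear. For semialgebraic $C$ we also obtain a local characterization in which only small tilts are used. Neither monotonicity nor differentiability is assumed in these results. Examples show that quadratic growth is not enough, that almost every $q$ is not enough, and that a nonsemialgebraic $C$ need not be a polytope.

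**Key words:** *variational inequality, gap functions, error bound, weakly sharp solution, rigidity, matrix game.*

**Mathematics Subject Classification:** *90C33, 90C31, 47H05.*

## 1 Introduction

Throughout, $C$ is a nonempty compact convex subset of $\mathbb R^n$ and $F:C\to\mathbb R^n$ is continuous. The *variational inequality problem* VIP$(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C,$$

and the *dual problem* asks for $x_*\in C$ with

$$\langle F(x),x-x_*\rangle\ge0\quad\text{for all }x\in C.$$

Their solution sets are $C^*$ and $C_*$. The first is nonempty [10] and, by continuity, contains the second. They coincide when $F$ is monotone.

The two sets are the zero sets in $C$ of the *primal* and *dual gap functions*

$$g(x):=\max_{y\in C}\langle F(x),x-y\rangle,\qquad G(x):=\max_{y\in C}\langle F(y),x-y\rangle .$$

Let $\Gamma(x)$ be the set of maximizers in the definition of $g(x)$. For a *tilt* $q\in\mathbb R^n$, the objects associated with $F-q$ are written $C^*(q)$, $C_*(q)$, $g_q$ and $G_q$.

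We write $B$ for the closed unit ball and $D$ for the diameter of $C$. For a convex set $E$, the symbols $d_E$, $\Pi_E$, $N_E$, $T_E$ and $\operatorname{ri}E$ denote the distance, projection, normal cone, tangent cone and relative interior.

Suppose that $C_*(q)\neq\emptyset$. We say that $G_q$ has a *linear error bound* if $\alpha d_{C_*(q)}\le G_q$ on $C$ for some $\alpha>0$. We call $G_q$ *superquadratic* if

$$\frac{G_q(x)}{d_{C_*(q)}(x)^2}\to\infty\quad\text{as }d_{C_*(q)}(x)\to0,\ x\in C\setminus C_*(q).$$

Any bound $d_{C_*(q)}\le\mu G_q^{\gamma}$ with $\gamma>1/2$ implies this property. No uniformity in $q$ is ever required.

Linear error bounds have two well-known sources. The first is weak sharpness, which Patriksson [17] adapted from Burke and Ferris [7] in the form

$$-F(x^*)\in\operatorname{int}\bigcap_{x\in C^*}[T_C(x)\cap N_{C^*}(x)]^\circ\quad\text{for each }x^*\in C^*. \tag{1.1}$$

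Marcotte and Zhu [15] showed that (1.1) is equivalent to a linear error bound for $G$ when $F$ is pseudomonotone$^+$. Zhang, Wan and Xiu [19] treated pseudomonotone mappings. Wu and Wu [18] worked with the Gâteaux differentiability of $G$, and Liu and Wu [13] with that of $g+G$. Applications to finite termination appear in [1, 13, 15].

The second source is Hoffman's theorem [11]: a nonnegative polyhedral convex function with a nonempty zero set dominates a positive multiple of the distance to that set. It covers linear programs [14] and matrix games. Call $F$ *skew* on $E\subseteq C$ if

$$\langle F(x)-F(y),x-y\rangle=0\quad\text{for all }x,y\in E.$$

For convex $E$, polarization shows that this means $F(x)=Kx+b$ with $K^{\mathsf T}=-K$, up to a term orthogonal to $E-E$. If $F$ is skew on a polytope $C$ with vertices $y_1,\dots,y_m$, then

$$g_q(x)=G_q(x)=\max_j\langle F(y_j)-q,x-y_j\rangle\quad\text{for }x\in C. \tag{1.2}$$

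The problem is then the zero-sum game with the skew-symmetric matrix $(\langle F(y_j)-q,y_i-y_j\rangle)_{ij}$. It has a linear error bound for every tilt, even when (1.1) fails. Bounds of this kind drive the linear convergence of first-order methods for games and linear programs [2, 3, 9].

These results leave open which nonlinear problems keep such a bound when they are tilted. Our aim is to prove a converse to Hoffman's theorem. If every tilted dual problem is solvable and every $G_q$ is superquadratic, then $F$ is skew on $C$. If $C$ is also semialgebraic, it is a polytope. For semialgebraic $C$, the same hypotheses on small tilts alone force the problem to reduce to a matrix game near each solution. On such sets, error bounds with exponents above $1/2$ for all small tilts therefore improve to linear ones.

We know of no earlier converse of this kind for nonlinear mappings. In the other direction, Bolte, Daniilidis and Lewis [6] proved quadratic growth for generic linear objectives on compact convex semialgebraic sets.

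Section 2 encodes the tilted problems in a nonexpansive mapping. Section 3 shows that superquadratic growth makes this mapping an isometry on many open sets. The main theorems and the examples are in Section 4.

## 2 The Solution Map of the Tilted Problems

In this section and the next, $O\subseteq\mathbb R^n$ is a nonempty open set such that $S(q):=C_*(q)$ is nonempty for all $q\in O$. Put

$$M:=\{(x,q):q\in O,\ x\in S(q)\}.$$

Each $S(q)$ is compact and convex. The set $M$ is closed in $C\times O$, because $G_q$ is continuous and

$$|G_q(x)-G_{q'}(x)|\le D\|q-q'\|\quad\text{for }x\in C. \tag{2.1}$$

Our first result shows that solvability already makes $S$ monotone. It is akin to the fact that a mapping is monotone when all its tilts are quasimonotone [4].

**Proposition 2.1.**

(i) *If $(x,q)\in M$, $q'\in\mathbb R^n$ and $x'\in C^*(q')$, then*

$$\langle q'-q,x'-x\rangle\ge\langle q'-F(x'),x'-x\rangle\ge0. \tag{2.2}$$

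(ii) *If $(x,q)\in\mathbb R^n\times O$ and $\langle q'-q,x'-x\rangle\ge0$ for all $(x',q')\in M$, then $(x,q)\in M$.*

(iii) *$C^*(q)=S(q)$ for all $q\in O$.*

*Proof.* The first inequality in (2.2) follows from $x\in C_*(q)$, and the second from $x'\in C^*(q')$.

For (ii), fix $u\in\mathbb R^n$ and choose $x_t\in S(q+tu)$ for small $t>0$. Then $\langle u,x_t\rangle\ge\langle u,x\rangle$. Cluster points of $x_t$ as $t\downarrow0$ lie in $S(q)$, so $\max_{z\in S(q)}\langle u,z\rangle\ge\langle u,x\rangle$. Since $u$ is arbitrary, $x\in S(q)$.

Statement (iii) follows from (i), (ii) and $C_*(q)\subseteq C^*(q)$. □

Extend $M$ to a maximal monotone subset $\widetilde M$ of $\mathbb R^n\times\mathbb R^n$. By (ii), no pair with $q\in O$ is added. Minty's theorem [16] states that $(x,q)\mapsto q+x$ is a homeomorphism of $\widetilde M$ onto $\mathbb R^n$. It maps $M$ onto an open set. Define $R:\mathbb R^n\to\mathbb R^n$ by

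$$R(q+x):=q-x\quad\text{for }(x,q)\in\widetilde M.$$

This mapping is nonexpansive, since for $a=q+x$ and $a'=q'+x'$,

$$\|a-a'\|^2-\|R(a)-R(a')\|^2=4\langle q-q',x-x'\rangle. \tag{2.3}$$

**Definition 2.2.** A set of pairs is *null* if $\langle q-q',x-x'\rangle=0$ for any two of its elements. A point of $M$ is *flat* if it has a null neighbourhood in $M$. A *cell* is the closure in $M$ of a connected component of the set of flat points.

By (2.3), $(x,q)$ is flat exactly when $R$ is an affine isometry near $q+x$. The flat points form an open set with countably many components, and each component corresponds to a single affine isometry. Hence there are countably many cells, and each is null.

We say that $R$ has *full slope* at $a$ if

$$\limsup_{a'\to a}\frac{\langle R(a')-R(a),v\rangle}{\|a'-a\|}=1\quad\text{for every unit vector }v.$$

This holds at $q+x$ whenever $(x,q)$ is flat. The next result gives a converse. The passage from (ii) to (i) is the familiar slope argument of metric regularity theory; see [12].

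**Proposition 2.3.** *Let $r>0$. The mapping $R$ is an affine isometry on $a+rB$ under either of the following conditions:*

(i) *$R(a)+rv\in R(a+rB)$ for every unit vector $v$.*

(ii) *$R$ has full slope at every point of $a+rB$.*

*Proof.* We may assume that $a=R(a)=0$.

(i) Choose $a_v\in rB$ with $R(a_v)=rv$. Nonexpansiveness gives $\|a_v\|=r$ and $\langle a_v,a_w\rangle\le r^2\langle v,w\rangle$. Taking $w=-v$ yields $a_{-v}=-a_v$. Replacing $w$ by $-w$ then shows that the inequality is an equality. Thus $a_v=rUv$ for an orthogonal matrix $U$.

For $0\le t\le1$, the point $R(ta_v)$ is within $tr$ of $0$ and within $(1-t)r$ of $rv$, so it equals $trv$. Hence $R=U^{\mathsf T}$ on $rB$.

(ii) Fix a unit vector $v$ and $0<\theta<1$. Let $\bar a$ maximize $\langle R(\cdot),v\rangle-\theta\|\cdot\|$ on $rB$. Full slope excludes an interior maximizer. Hence $\|\bar a\|=r$, and comparison with $0$ gives $\langle R(\bar a),v\rangle\ge\theta r$. As $\theta\uparrow1$, a cluster point $a_v$ of these maximizers satisfies $\langle R(a_v),v\rangle\ge r\ge\|R(a_v)\|$. So $R(a_v)=rv$, and (i) applies. □

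The following observation will let us join different cells.

**Proposition 2.4.** *If a convex set $E\subseteq C$ is covered by countably many sets on each of which $F$ is skew, then $F$ is skew on the closure of $E$.*

*Proof.* For $x,y\in E$, the continuous function $t\mapsto\langle F(x+t(y-x)),y-x\rangle$ on $[0,1]$ takes at most one value for each covering set. Its range is countable, so it is constant. Continuity extends the conclusion to the closure. □

## 3 Flatness of the Solution Map

In this section we derive flatness from the growth of the dual gap functions. We start with a single tilt. The convex hull used in the proof comes from Fitzpatrick's representation of monotone operators [8].

**Proposition 3.1.** *Let $q\in O$ and $z\in\operatorname{ri}S(q)$.*

(i) *If $G_q$ is superquadratic, then $R$ has full slope at $q+z$.*

(ii) *If $G_q$ has a linear error bound, then $(z,q)$ is flat.*

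*Proof.* After translations, $q=z=0$ and $R(0)=0$. Put $Z:=S(0)$ and

$$\omega(r):=\max_{x\in C}\,[r\,d_Z(x)-G(x)]\ge0 .$$

In case (ii), $\omega(r)=0$ for small $r>0$. In case (i), $\omega(r)=o(r^2)$. Indeed, for each $m>0$ we have $G\ge m\,d_Z^2$ near $Z$, and there $r\,d_Z-G\le r^2/(4m)$. On the rest of $C$ the function $G$ has a positive lower bound, so $r\,d_Z-G\le0$ for small $r$.

*Step 1: replacing $G$ by a function built from $M$.* Choose $\delta>0$ with $\delta B\subseteq O$, and define

$$\mathcal K:=\operatorname{conv}\{(s,p,\langle s,p\rangle):(s,p)\in M,\ \|p\|\le\delta\},\qquad H(x):=\max_{(s,p,\tau)\in\mathcal K}[\langle p,x\rangle-\tau].$$

The set $\mathcal K$ is compact and contains the origin, so $H\geq0$. Averaging the monotonicity inequality gives

$$\langle s,p'\rangle+\langle s',p\rangle\le\tau+\tau'\quad\text{for }(s,p,\tau),(s',p',\tau')\in\mathcal K. \tag{3.1}$$

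Let $\beta:=\max_C\|F\|$ and $t:=\min\{1/2,\delta/(2\beta+1)\}$. Suppose that $\|p\|\le2\beta+1$ and $y\in C^*(p)$, and take $s\in S(tp)$. By (2.2), $\langle p,y-s\rangle\ge0$. Therefore

$$H(x)\ge\langle tp,x-s\rangle\ge t\langle p,x-y\rangle\quad\text{for all }x\in\mathbb R^n.$$

The choice $p=F(y)$, with $y\in C$ arbitrary, gives $H\ge tG$. For $x\notin C$, the choice

$$y=\Pi_C(x),\qquad p=F(y)+(\beta+1)\frac{x-y}{\|x-y\|}$$

gives $H(x)\ge t\,d_C(x)$. Since $G$ is $\beta$-Lipschitz [13, Proposition 3.1], we obtain

$$G(\Pi_C(x))+d_C(x)\le\kappa H(x),\qquad\kappa:=(\beta+2)/t.$$

If $\kappa r\le1$, it follows that

$$\kappa r\,d_Z(x)\le d_C(x)+\kappa r\,d_Z(\Pi_C(x))\le\kappa H(x)+\omega(\kappa r).$$

With $\eta=\eta(r):=\omega(\kappa r)/(\kappa r^2)$, this reads

$$r\,d_Z(x)\le H(x)+\eta r^2\quad\text{for all }x\in\mathbb R^n. \tag{3.2}$$

*Step 2: an almost null convex set.* Let $L:=\operatorname{span}Z$ and $V:=L^\perp$. Choose $\rho>0$ with $L\cap\rho B\subseteq Z$. Take $r$ so small that $\kappa r\le1$, $r\le\rho$, $2r\le\delta$ and $\eta\le1/2$. Consider the compact convex set

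$$X:=\{(s,p):p\in V\cap rB,\ (s,p,\tau)\in\mathcal K\text{ for some }\tau\le\eta r^2\}.$$

It contains $Z\times\{0\}$.

Every $\bar p\in V\cap rB$ is the second component of a point of $X$. To see this, note that $\langle\bar p,x\rangle\le r\,d_Z(x)$. By (3.2) and the minimax theorem,

$$\max_{(s,p,\tau)\in\mathcal K}\ \inf_{x\in\mathbb R^n}[\langle p-\bar p,x\rangle-\tau]\ge-\eta r^2 ,$$

and a maximizer must have $p=\bar p$ and $\tau\le\eta r^2$.

Applying (3.1) to a point and itself gives $\langle s,p\rangle\le\eta r^2$ on $X$. Given $(s,p)\in X$, choose $(s',-p)\in X$. Then (3.1) gives $-\langle s,p\rangle\le2\eta r^2+\langle s',-p\rangle\le3\eta r^2$. Thus

$$-3\eta r^2\le\langle s,p\rangle\le\eta r^2\quad\text{for }(s,p)\in X. \tag{3.3}$$

Now write a unit vector as $v=v_L+v_V$ with $v_L\in L$ and $v_V\in V$, and put $h:=\max_X\langle p-s,v\rangle$. The points of $Z\times\{0\}$ give $h\ge\rho\|v_L\|$. If $v_V\ne0$, take a point of $X$ with $p=rv_V/\|v_V\|$. From (3.3) and $\|s\|\le D$ we get

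$$h\ge(1-\eta)r\|v_V\|-D\|v_L\|,$$

which also holds when $v_V=0$. Consequently

$$r\le r\|v_V\|+r\|v_L\|\le(3+2D/\rho)h.$$

Put $c:=(3+2D/\rho)^{-1}$, a constant independent of $r$. By separation,

$$crB\subseteq\{p-s:(s,p)\in X\}. \tag{3.4}$$

*Step 3: returning to $M$.* Given a unit vector $v$, use (3.4) to choose $(s,p)\in X$ with $p-s=crv$. Put $a:=p+s$. By (3.3),

$$\|a\|^2=c^2r^2+4\langle s,p\rangle\le(c^2+4\eta)r^2. \tag{3.5}$$

Write $a=p'+s'$ with $(s',p')\in\widetilde M$. Then $\|p'\|\le\|a\|\le2r\le\delta$, so $(s',p',\langle s',p'\rangle)\in\mathcal K$. By (3.1) and (3.3),

$$-\|p-p'\|^2=\langle s-s',p-p'\rangle\ge\langle s,p\rangle-\eta r^2\ge-4\eta r^2.$$

Since $crv-R(a)=2(p-p')$, we conclude that

$$\|R(a)-crv\|\le4\sqrt\eta\,r. \tag{3.6}$$

In case (i), let $r\downarrow0$. Then $\eta\to0$, and (3.5) and (3.6) show that $a\to0$, that $a\neq0$ eventually, and that $\langle R(a),v\rangle/\|a\|\to1$.

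In case (ii), $\eta=0$ for small $r$. Then $\|a\|\le cr$ and $R(a)=crv$, so Proposition 2.3(i) applies. □

Proposition 2.3(ii) needs full slope throughout a ball, whereas Proposition 3.1 does not cover the relative boundary of $S(q)$. A category argument overcomes this difficulty.

**Proposition 3.2.** *Let $G_q$ be superquadratic for every $q\in O$. If an open subset $W$ of $M$ contains a nonflat point, then it contains a nonflat point with a neighbourhood in $M$ that is covered by cells. In particular, the flat points are dense in $M$.*

*Proof.* For $m\in\mathbb N$, let

$$E_m:=\{q\in O:d_{S(q)}(x)^2\le mG_q(x)\text{ for all }x\in C\}.$$

These sets cover $O$. They are closed in $O$ by (2.1) and the closedness of $M$. For $q,q'\in E_m$, (2.1) bounds the Hausdorff distance between $S(q)$ and $S(q')$ by $(mD\|q-q'\|)^{1/2}$.

Let $A$ be the closure in $O$ of the set of second components of nonflat points of $W$. By Baire's theorem, there are $m$ and an open set $O'\subseteq O$ with $\emptyset\ne A\cap O'\subseteq E_m$. On $A\cap O'$ the map $S$ is Hausdorff continuous, so $\dim S(q)$ is lower semicontinuous. Shrinking $O'$ around a point of largest dimension, we may assume that this dimension is constant. By the definition of $A$, the open set

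$$W':=\{(x,q)\in W:q\in O'\}$$

still contains a nonflat point. We show that $W'$ is covered by cells. Its points with $q\notin A$ are flat.

Next let $(z,q)\in W'$ with $q\in A$ and $z\in\operatorname{ri}S(q)$. We claim that every nearby $(x',q')\in M$ with $q'\in A$ satisfies $x'\in\operatorname{ri}S(q')$. Otherwise there are $(x_j,q_j)\to(z,q)$ in $M$ with $q_j\in A$, and unit normals $u_j\in N_{S(q_j)}(x_j)$ lying in $L_j:=\operatorname{span}(S(q_j)-x_j)$. Along a subsequence, $u_j\to u$ and $L_j\to L$. Hausdorff convergence gives $u\in N_{S(q)}(z)$ and $S(q)-z\subseteq L$. Since the dimensions agree, $L=\operatorname{span}(S(q)-z)$. Then $u\in L$ contradicts $z\in\operatorname{ri}S(q)$.

Thus every point of $M$ near $(z,q)$ is either flat or covered by Proposition 3.1(i). So $R$ has full slope throughout a neighbourhood of $q+z$, and $(z,q)$ is flat by Proposition 2.3(ii).

Finally, let $(x,q)\in W'$ with $q\in A$, and choose $z\in\operatorname{ri}S(q)$. For small $t>0$, the points $(x+t(z-x),q)$ lie in $W'$ and are flat by what we have just proved. They form a connected set, so their limit $(x,q)$ belongs to a cell. □

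**Proposition 3.3.** *Let $G_q$ be superquadratic for every $q\in O$. Let $E\subseteq C$ be convex, and let $W$ be an open subset of $M$ whose first components all lie in $\operatorname{ri}E$. Then, for each $(x,q)\in W$, the mapping $F$ is skew on a neighbourhood of $x$ in $E$.*

*Proof.* The cone $N_C(x)$ is the same for all $x\in\operatorname{ri}E$ and is orthogonal to $E-E$. Since $q-F(x)\in N_C(x)$ on $M$, we have

$$\langle q-q',x-x'\rangle=\langle F(x)-F(x'),x-x'\rangle\quad\text{for }(x,q),(x',q')\in W. \tag{3.7}$$

Moreover, for $(x,q)\in W$, Proposition 2.1(iii) shows that the continuous map $y\mapsto(y,q+F(y)-F(x))$ sends a neighbourhood of $x$ in $E$ into $W$.

Suppose that a neighbourhood of $(x,q)\in W$ is covered by cells. Pulling them back by this map, we cover a convex neighbourhood of $x$ in $E$ by countably many sets on which $F$ is skew. By Proposition 2.4, $F$ is skew on that neighbourhood, and (3.7) shows that $(x,q)$ is flat.

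Proposition 3.2 now implies that $W$ has no nonflat point. The preceding paragraph therefore applies at every point of $W$. □

## 4 Rigidity of Error Bounds

We now present the main results. The first holds for every compact convex set $C$.

**Theorem 4.1.** *Suppose that, for every $q\in\mathbb R^n$, the set $C_*(q)$ is nonempty and $G_q$ is superquadratic. Then $F$ is skew on $C$. In particular, $g_q=G_q$ on $C$ for every $q$.*

*Proof.* Take $O=\mathbb R^n$, $E=C$ and $W=\{(x,q)\in M:x\in\operatorname{ri}C\}$ in Proposition 3.3. By Proposition 2.1(iii), $(x,F(x))\in W$ for each $x\in\operatorname{ri}C$. Hence $F$ is skew near each point of $\operatorname{ri}C$. Countably many of these neighbourhoods cover $\operatorname{ri}C$, and Proposition 2.4 completes the proof. □

The next theorem uses only small tilts. The solutions may then stay on the boundary of $C$, whose geometry enters the answer. Only $C$ is required to be semialgebraic, while $F$ is merely continuous.

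**Theorem 4.2.** *Let $C$ be semialgebraic, and let $C_*(q)\ne\emptyset$ for all $q$ near $0$, as is the case when $F$ is monotone. Then the following are equivalent:*

(i) *$G_q$ is superquadratic for all $q$ near $0$.*

(ii) *$G_q$ has a linear error bound for all $q$ near $0$.*

(iii) *For each $x^*\in C^*$ there are a closed cube $U$ centred at $x^*$ and $\mu>0$ such that $P:=\Gamma(x^*)\cap U$ is a polytope, $F$ is skew on $P$, and*

$$\langle F(x^*),x-x^*\rangle\ge\mu\,d_{\Gamma(x^*)}(x)\quad\text{for all }x\in C\cap U. \tag{4.1}$$

*Proof.* The implication $(ii)\Rightarrow(i)$ is clear.

$(i)\Rightarrow(iii)$: Let $O$ be an open ball about $0$ on which the hypotheses hold. Fix $x^*\in C^*$, and put $\nu^*:=-F(x^*)$ and

$$\Gamma:=\Gamma(x^*)=\{y\in C:\langle\nu^*,y-x^*\rangle=0\}.$$

Let $\mathcal N$ be the graph of $N_C$. It is the set $M$ of Section 2 for the zero mapping, so it has its own flat points and cells. Its Minty parametrization is $a\mapsto(\Pi_C(a),a-\Pi_C(a))$.

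The map $(x,q)\mapsto(x,q-F(x))$ is a homeomorphism of $M$ onto an open neighbourhood of $(x^*,\nu^*)$ in $\mathcal N$. By (2.2), it sends null sets to null sets. Hence Proposition 3.2 shows that the flat points of $\mathcal N$ are dense near $(x^*,\nu^*)$.

We use two standard facts [5, Chapter 2]. A set defined from semialgebraic sets by a first-order formula is semialgebraic, and a semialgebraic set has finitely many connected components. Flatness is a first-order condition, so $\mathcal N$ has finitely many cells. Those containing $(x^*,\nu^*)$ therefore cover a neighbourhood of this point. For $(x,\nu)$ in such a cell,

$$0=\langle\nu-\nu^*,x-x^*\rangle=\langle\nu,x-x^*\rangle+\langle\nu^*,x^*-x\rangle.$$

Both terms on the right are nonnegative, so $x\in\Gamma$. Thus there is a closed cube $Q$ centred at $x^*+\nu^*$ such that $\Pi_C(Q)\subseteq\Gamma$ and $\Pi_C|_Q$ is a continuous selection of finitely many affine maps.

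Cut $Q$ by the hyperplanes on which two distinct coordinate functions of these maps agree. Then $\Pi_C$ is affine on each resulting polytope, so $\Pi_C(Q)$ is a finite union of polytopes. Since $\Pi_C(y+\nu^*)=y$ for $y\in\Gamma$, we have $\Gamma\cap U=\Pi_C(Q)\cap U$ for every cube $U\subseteq Q-\nu^*$. This set is convex, so it is a polytope.

To prove (4.1), let $x\in(C\cap U)\setminus\Gamma$ and $x':=\Pi_\Gamma(x)$. If $U$ and $\mu$ are small enough, then

$$a:=x'+\nu^*+\mu\frac{x-x'}{\|x-x'\|}\in Q.$$

Hence $\Pi_C(a)=\Pi_\Gamma(a)=x'$. The resulting inequality $\langle a-x',x-x'\rangle\le0$ is (4.1).

Finally, consider

$$W:=\{(x,q)\in M:x+q-F(x)\in\operatorname{int}Q,\ x\in\operatorname{ri}\Gamma\}.$$

The first condition forces $x\in\Gamma$, so $W$ is open in $M$. It contains $(y,F(y)+\nu^*)$ for all $y\in\operatorname{ri}\Gamma$ near $x^*$. By Propositions 3.3 and 2.4, $F$ is skew on $\Gamma\cap U$ when $U$ is small enough.

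$(iii)\Rightarrow(ii)$: Fix $x^*\in C^*$, and shrink $U$ so that $\|F(y)-F(x^*)\|\le\mu/4$ on $C\cap U$. Let $U'\subseteq U$ be an open ball centred at $x^*$. Let $q$ be small, with $\|q\|\le\mu/4$.

For $x\in C\cap U'$, the point $x':=\Pi_{\Gamma(x^*)}(x)$ lies in $P$, and (4.1) gives

$$\langle F(y)-q,x-x'\rangle\ge\tfrac\mu2\|x-x'\|\quad\text{for all }y\in P. \tag{4.2}$$

Let $\psi$ be the common primal and dual gap function of VIP$(P,F-q)$ on $P$, and let $Z$ be its zero set. By (1.2), (4.2) and Hoffman's theorem, there is $\alpha>0$ such that

$$G_q(x)\ge\tfrac\mu2\|x-x'\|+\psi(x')\ge\alpha\,d_Z(x)\quad\text{for }x\in C\cap U'. \tag{4.3}$$

In particular, $S(q)\cap U'\subseteq Z$. Conversely, if $y\in Z\cap U'$, then (4.2) gives $\langle F(y)-q,x-y\rangle\ge0$ for $x\in C\cap U'$. By convexity, $y\in C^*(q)=S(q)$. So $Z$ and $S(q)$ agree in $U'$, and (4.3) is a linear error bound near each point of $S(q)\cap U'$.

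Finitely many of the balls $U'$ cover $C^*$, and they also cover $S(q)$ for small $q$. Since $G_q$ is continuous and positive on $C\setminus S(q)$, compactness gives a linear error bound on all of $C$. □

Combining the two theorems gives the converse to Hoffman's theorem.

**Theorem 4.3.** *For semialgebraic $C$, the following are equivalent:*

(i) *For every $q\in\mathbb R^n$, $C_*(q)\neq\emptyset$ and $G_q$ is superquadratic.*

(ii) *For every $q\in\mathbb R^n$, $C_*(q)\neq\emptyset$ and $G_q$ has a linear error bound.*

(iii) *$C$ is a polytope and $F$ is skew on $C$.*

*Proof.* A skew mapping is monotone, so $(iii)\Rightarrow(ii)\Rightarrow(i)$ follows from (1.2) and Hoffman's theorem.

Assume (i). Then $F$ is skew by Theorem 4.1. Given $x\in C$, apply Theorem 4.2 to the mapping $F(\cdot)-F(x)$. For this mapping $x$ is a solution and $\Gamma(x)=C$. Hence $C$ coincides with a polytope near $x$. By compactness, $C$ is a polytope. □

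**Remark 4.4.** Under Theorem 4.2(iii), each $y\in P$ satisfies $\langle F(y),x^*-y\rangle=0$, so $F(y)\in\partial G(x^*)$. If $G$ is Gâteaux differentiable at $x^*$, then $F$ is constant on $P$. Differentiability assumptions of the kind made in [13, 18] thus select the case in which the local game is trivial.

When the solution is unique, one linear error bound already determines the solutions of all nearby tilted problems.

**Theorem 4.5.** *Let $C^*=\{x^*\}$, and let $C_*(q)\ne\emptyset$ for all $q$ near $0$. Then $G$ has a linear error bound if and only if there is a skew-symmetric matrix $K$ such that*

$$C^*(q)=\{x^*+Kq\}\quad\text{for all }q\text{ near }0.$$

*In that case, (1.1) holds if and only if $K=0$.*

*Proof.* Suppose that $G$ has a linear error bound. By Proposition 3.1(ii), $M$ coincides near $(x^*,0)$ with a null affine space of dimension $n$. Since $S(0)$ is a singleton, this space has the form $\{(x^*+Kq,q):q\in\mathbb R^n\}$. Since it is null, $K^{\mathsf T}=-K$. For small $q$ the whole set $S(q)$ is near $x^*$, which gives the formula.

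Conversely, suppose that the formula holds for $\|q\|\le\delta$. For $x\in C$ and $y=x^*+Kq$,

$$G(x)\ge\langle F(y),x-y\rangle\ge\langle q,x-y\rangle=\langle q,x-x^*\rangle.$$

Hence $G(x)\ge\delta\|x-x^*\|$. Finally, (1.1) reads $-F(x^*)\in\operatorname{int}N_C(x^*)$, which says that $x^*\in C^*(q)$ for all small $q$. □

We next show that the hypotheses of Theorem 4.1 cannot be relaxed in the natural ways.

**Example 4.6.** (a) *Quadratic growth is not enough.* Let $F(x)=x$ on any $C$ with more than one point, and put $z=\Pi_C(q)$. Testing with $y=(x+z)/2$ gives $G_q(x)\ge\frac14\|x-z\|^2$ on $C$ for every $q$.

(b) *Almost every tilt is not enough.* Let $F$ be the Cantor function on $[0,1]$. Its inverse $S$ has derivative zero at almost every $q\in(0,1)$. For such $q$, with $S(q)=\{z\}$, we have $|F(y)-q|/|y-z|\to\infty$ as $y\to z$. Testing with $y=(x+z)/2$ shows that $G_q$ is superquadratic. For $q\notin[0,1]$ the error bound is linear.

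(c) *Continuity is needed.* Let $F=0$ on $[-1,0]$ and $F=1$ on $(0,1]$. Each $G_q$, defined by a supremum, is polyhedral and has a zero in $[-1,1]$. It therefore has a linear error bound.

Without semialgebraicity, $C$ need not be a polytope, even if all the error bounds are linear.

**Example 4.7.** Put $t_j=2^{-j}$ for $j\ge1$. On $I=[-1,1]^2$, let $f$ be the maximum of the affine functions

$$0,\qquad -x_2,\qquad m_j(x)=-t_j(x_1+t_jx_2),\qquad \ell_j(x)=-t_j(x_1-2t_jx_2+t_j^2).$$

Then $f$ is Lipschitz and $0\le f\le1$. With $Jx=(-x_2,x_1)$, define

$$C=\{(x,s)\in I\times\mathbb R:f(x)\le s\le1\},\qquad F(x,s)=(Jx,0).$$

The subdifferential $\partial f(0)$ is the convex hull of $0$, $(0,-1)$ and the points $(-t_j,-t_j^2)$. It has infinitely many extreme points, so $C$ is not a polytope. We show that every $G_q$ has a linear error bound.

Write $q=(\bar q,-\lambda)$. If $\lambda\le0$, then $G_q(x,s)$ is the gap function of VIP$(I,J-\bar q)$ plus $|\lambda|(1-s)$. The bound follows from Hoffman's theorem and the Lipschitz property of $f$.

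Let $\lambda>0$. Put $\phi=\lambda f$ on $I$ and $\phi=+\infty$ elsewhere, and let $\phi^*$ be its conjugate. With $p(x)=\bar q-Jx$,

$$G_q(x,s)=\lambda(s-f(x))+\Psi(x),\qquad\Psi(x):=\phi(x)+\phi^*(p(x))-\langle\bar q,x\rangle.$$

Here $\Psi\ge0$, with equality exactly when $p(x)\in\partial\phi(x)$. It suffices to prove a linear error bound for $\Psi$ near each of its zeros.

First, $\phi$ is polyhedral near each $x\in I\setminus\{0\}$. If $f(x)>0$, this holds because $m_j,\ell_j\to0$ uniformly. If $f(x)=0$, then $x_1>0$, and $m_j,\ell_j<0$ on a fixed neighbourhood of $x$ for all large $j$.

Second, $\phi^*$ is polyhedral near each $\bar p\ne0$. Let $Y$ consist of $0$ and the points $y$ for which $(y,\phi(y))$ is an extreme point of the epigraph. Then

$$\phi^*(p)=\max_{y\in Y}[\langle p,y\rangle-\phi(y)],$$

and $Y$ can accumulate only at $0$. Suppose that $y^k\in Y\setminus\{0\}$, $y^k\to0$ and $y^k/\|y^k\|\to u$. For large $k$ some $\ell_{j_k}$ is active at $y^k$, since otherwise $f$ would be linear along the ray near $y^k$. From $\ell_{j_k}(y^k)\ge0$ we get $j_k\to\infty$ and $u_1\le0$. Also $f(y^k)=o(\|y^k\|)$, so $u_2\ge0$ and $m_j(u)\le0$ for all $j$. Thus $u=(0,1)$.

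Now either $\phi^*(\bar p)>0$, or $\bar p\in\partial\phi(0)$ and hence $\bar p_2<0$. In both cases the small nonzero points of $Y$ can be omitted from the maximum for $p$ near $\bar p$. This proves the second assertion.

Let $z$ be a zero of $\Psi$. If $z\ne0$, restrict $\phi$ to a small square about $z$ and replace $\phi^*$ by the new conjugate. This replaces $\Psi$ by a nonnegative polyhedral function which, near $z$, is at most $\Psi$ and has the same zeros. Hoffman's theorem gives the local bound. If $p(z)\ne0$, argue in the same way with the roles of $\phi$ and $\phi^*$ exchanged.

The remaining case is $z=0$ and $\bar q=0$. Since $f$ vanishes at $0$, $(1,0)$ and $(1,1)$,

$$\Psi(x)\ge\lambda\max\{0,-x_2\}+\max\{0,x_2,x_2-x_1\}.$$

The right side dominates a positive multiple of the distance to the ray $\mathbb R_+\times\{0\}$. Moreover, $\Psi(x_1,0)=0$ for $0\le x_1\le\min\{1,\lambda\}$. So the local bound holds here too.

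We close with the function $g+G$ of [13]. For this function tilts alone do not force $F$ to be skew. If $C=[-2,2]$ and $F=\Pi_{[-1,1]}$, a direct computation shows that every $g_q$ has a linear error bound. Rigidity returns when the feasible set is translated as well.

**Proposition 4.8.** *Let $F$ be continuous and monotone on $\mathbb R^n$, and let $C$ be a polytope with nonempty interior. Suppose that, for all $b,q\in\mathbb R^n$, the sum of the two gap functions of* VIP$(C+b,F-q)$ *has a linear error bound on $C+b$. Then $F$ is skew on $\mathbb R^n$.*

*Proof.* Let $[v,v+e]$ be an edge of $C+b$, and let it be the set of maximizers of $\langle\nu,\cdot\rangle$ on $C+b$. Put $q=F(v)+\nu$ and $\varphi(t)=\langle F(v+te),e\rangle$. The function $\varphi$ is continuous and nondecreasing.

Linear functionals close to $\nu$ are maximized only on this edge. Hence all solutions near $v$ lie on it, and for small $t>0$,

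$$G_q(v+te)\le g_q(v+te)=t(\varphi(t)-\varphi(0))=o(t).$$

The error bound therefore yields a solution $v+t'e$ with $0<t'<1$. It follows that $\varphi$ is constant on $[0,t']$. Since $b$ can place $v$ anywhere, $\langle F,e\rangle$ is constant along every line parallel to $e$.

For any mollification of $F$, the symmetric part of the Jacobian is thus positive semidefinite and annihilates every edge direction. These directions span $\mathbb R^n$, so the symmetric part is zero. Passing to the limit shows that $F$ is skew. □

## 5 Conclusion

For a continuous mapping on a compact convex set, solvability of all tilted dual problems and superquadratic growth of their gap functions force the mapping to be skew. On a semialgebraic set, these conditions hold exactly for matrix games. On such a set, and given solvability for small tilts, superquadratic growth for all small tilts is equivalent both to linear error bounds and to a reduction to a matrix game near each solution.

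Example 4.7 shows that the polyhedral conclusions fail for general convex sets. We have not characterized the nonsemialgebraic sets that can occur, and our proofs do not cover infinite-dimensional spaces.
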